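# Optimal deterministic rates with no spectral radius for the split common fixed point problem on a bounded convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split common fixed point problem when the first constraint is a known closed bounded convex set $C$ and the spectral radius of $A^*A$ is unrestricted. The only quantitative assumption concerns the entropy numbers $e_k$ of $A(C)$. Methods are deterministic, work in exact arithmetic, and are charged for operator evaluations only.

Suppose that $A$ is known and $e_k\asymp k^{-\alpha}$ with $\alpha>1/2$. For every such pair $(A,C)$, the optimal residual after $n$ evaluations of the second operator has order $n^{-\alpha-1/2}$ for quasi-nonexpansive operators and $n^{-\alpha-1}$ for metric projections.

When $A$ and $A^*$ are also black boxes, we find the optimal worst-case order over all problems with $e_k\le k^{-\alpha}$, for every $\alpha\ge0$. It is larger by a factor $n$ when $\alpha\ge1$. If only the radius of $A(C)$ is bounded, the optimal order for quasi-nonexpansive operators is $n^{-1/4}$.

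**Keywords:** Split inverse problem; Quasi-nonexpansive operator; Oracle complexity; Metric entropy; Cutting-plane method; Volterra integral equation

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Given self-mappings $T$ of $\mathcal H_1$ and $S$ of $\mathcal H_2$, the *split common fixed point problem* (Censor & Segal, 2009) asks for a fixed point of $T$ whose image under $A$ is fixed by $S$. We treat the case where $T$ is the metric projection $P_C$ onto a known closed bounded convex set:

$$\text{find } x^*\in C\text{ such that }Ax^*\in\operatorname{Fix}(S).\tag{1.1}$$

Taking $S=P_Q$, with $Q$ closed and convex, gives the *split feasibility problem* (Censor & Elfving, 1994). The quality of $x\in C$ is measured by its *residual* $|Ax-SAx|$.

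**Definition 1.1.** An operator $S$ having a fixed point belongs to

- $\mathcal E_Q$ (quasi-nonexpansive operators) if $|Sy-q|\le|y-q|$ for all $y$ and all $q\in\operatorname{Fix}(S)$;
- $\mathcal E_N$ (nonexpansive operators) if it is 1-Lipschitz;
- $\mathcal E_{FQ}$ or $\mathcal E_{FN}$ (the firm versions) if $2S-I$ belongs to $\mathcal E_Q$ or $\mathcal E_N$, respectively;
- $\mathcal E_P$ if it is the metric projection onto a closed convex set.

Both $\mathcal E_N$ and $\mathcal E_{FQ}$ lie between $\mathcal E_{FN}$ and $\mathcal E_Q$, and $\mathcal E_P\subset\mathcal E_{FN}$.

Most methods for (1.1) derive from the CQ iteration (Byrne, 2002),

$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-S)Ax_n\big),\tag{1.2}$$

whose classical step-sizes depend on the spectral radius $\|A\|^2$ of $A^*A$. López, Martín-Márquez, Wang and Xu (2012) avoided this quantity for projections by using Polyak-type steps. Maingé (2014) gave a strongly convergent viscosity method for quasi-nonexpansive operators that needs no estimate of it.

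These works remove the spectral radius from the input of the method, but it remains in the usual bounds on the running time. With $R=\operatorname{diam}C$, the best of $n$ residuals of (1.2) is $O(\|A\|R/\sqrt n)$. For projections, acceleration gives $O(\|A\|R/n)$ (Beck & Teboulle, 2009). Linear rates are available under additional regularity assumptions (Cegielski, Reich & Zalas, 2018).

Yet the residual depends on $A$ only through the set

$$K:=A(C),$$

which can be small when $\|A\|R$ is arbitrarily large. Our purpose is to find the best guarantees that depend on $K$ alone. We measure $K$ by its entropy numbers $e_k(K)$ and distinguish two models. In the *explicit model*, $A$ is known and evaluations of $S$ are counted. In the *black-box model*, which is the setting of (1.2), evaluations of $A$, $A^*$ and $S$ are all counted.

For deterministic methods making $n$ evaluations, the optimal worst-case residuals under the assumption $e_k(K)\le k^{-\alpha}$ have the following orders.

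| Model | Range | $S\in\mathcal E_Q$ | $S\in\mathcal E_P$ |
|---|---|---|---|
| explicit | $\alpha>1/2$ | $n^{-\alpha-1/2}$ | $n^{-\alpha-1}$ |
| black-box | $\alpha\ge1$ | $n^{-\alpha+1/2}$ | $n^{-\alpha}$ |
| black-box | $1/2<\alpha\le1$ | $n^{-\alpha/2}$ | $n^{-\alpha}$ |
| black-box | $0\le\alpha\le1/2$ | $n^{-1/4}(\ln n)^{-\alpha/2}$ | $n^{-1/2}(\ln n)^{-\alpha}$ |

The upper bounds are Theorem 3.1. Theorem 4.1 shows that the first row is optimal for *each* convex set with $e_k(K)\asymp k^{-\alpha}$, whatever its shape. Theorem 4.2 shows that the other rows are optimal in the worst case over $A$, already when $C$ is a simplex in $\ell_2$.

**Remark 1.1.** The closest results known to us are of four kinds.

- Decay of the spectrum is exploited for quadratics by Liu, Zhao, Xu, Yue and Fang (2023), and for games on Euclidean balls by Karmarkar, O'Carroll and Sidford (2025).
- Gladin (2026) gives a cutting-plane method that adapts to the dimension of the directions it discovers.
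- Smooth minimization over particular norm balls is studied by Guzmán and Nemirovski (2015) and by Loginov et al. (2026).
- Siegel and Xu (2022) and Li and Siegel (2024) bound the error of greedy approximation of a given vector by entropy numbers. This is the precedent for our black-box upper bound for projections.

We know of no earlier matching bounds for arbitrary convex sets in terms of entropy, nor of the black-box orders for $\mathcal E_Q$.

**Remark 1.2.** Several ingredients are borrowed. Our potential is the Wills functional, whose links with Gaussian processes and entropy are due to Vitale (1996) and Mourtada (2023). Centroids of enlarged sets were used for cutting planes by Gollapudi et al. (2021). Algorithm 2 combines an accelerated step of the type in Auslender and Teboulle (2006) with cuts, in the spirit of Lan (2015). The volume argument of Lemma 3.1 is that of Li and Siegel (2024). Lemma 4.1 adapts ideas of Milman and Pisier (1987) and Rudelson and Vershynin (2006). The lower bounds use resisting oracles (Nemirovsky & Yudin, 1983), and the two chains in Theorem 4.1 are modelled on Park and Ryu (2022) and Woodworth and Srebro (2016).

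## 2. Framework and proposed methods

### 2.1. The involved sets and operators

We always assume that (1.1) has a solution $x^*$, and we put $q=Ax^*$. For $S\in\mathcal E_Q$ and $Sy\ne y$, expanding $|Sy-q|^2\le|y-q|^2$ gives

$$\langle v,q-y\rangle\ge\tfrac12|Sy-y|,\qquad v=\frac{Sy-y}{|Sy-y|}.\tag{2.1}$$

Let $\mathcal N(K,r)$ be the least number of closed balls of radius $r$ covering $K$, and set

$$e_k(K)=\inf\{r:\mathcal N(K,r)\le2^{k-1}\}.$$

For $\alpha\ge0$ we consider the condition

$$e_k(K)\le k^{-\alpha}\quad\text{for all }k\ge1.\tag{$H_\alpha$}$$

It implies $\operatorname{diam}K\le2$, and for $\alpha>0$ it makes $K$ compact. Multiplying its right side by a constant multiplies all our residual bounds by that constant. Define

$$\sigma_n=\begin{cases}(\log_2(n+1))^{-\alpha},&0\le\alpha\le1/2,\\ n^{1/2-\alpha},&\alpha>1/2,\end{cases}\qquad \tau_n=\min\{\sigma_n,n^{-1/2}\}.$$

Then $1\le\sigma_k/\sigma_n\le(n/k)^\alpha$ for $k\le n$.

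A *method* is deterministic, knows $C$, and may perform any computation on the data it holds. It evaluates the counted operators at arbitrary points of its choice and returns a point of $C$. Arithmetic and storage are not counted.

We write $\Pi_E$ for the orthogonal projector onto a subspace $E$. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ unless otherwise stated.

### 2.2. Quoted facts

**(F1)** For an integrable log-concave density on $\mathbb R^d$, each closed half-space containing the barycenter carries at least a fraction $1/e$ of the mass (Grünbaum's inequality; see Lovász & Vempala, 2007).

**(F2)** Let $M\subset\mathbb R^d$ be compact and contained in the centered ball of radius $r$. Let $Z=\sup_{p\in M}\langle G,p\rangle$, with $G$ standard Gaussian. Gaussian concentration and Dudley's bound give

$$\mathbb Ee^Z\le e^{\mathbb EZ+r^2/2},\qquad \mathbb EZ\lesssim\int_0^r\sqrt{\ln\mathcal N(M,t)}\,dt$$

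(see Boucheron, Lugosi & Massart, 2013).

**(F3)** For $\beta\in(1/2,1)$ there is $\kappa_\beta\ge1$ with the following property. Each symmetric convex body $D\subset\mathbb R^d$ has a centered ellipsoid $\mathcal D$ such that, for all $t\ge1$, at most $\exp(\kappa_\beta d\,t^{-1/\beta})$ translates of $t\mathcal D$ cover $D$, and likewise with $D$ and $\mathcal D$ exchanged (Pisier, 1989, Chapter 7).

**(F4)** In Euclidean $\mathbb R^N$, let $M_N=\{1\ge t_1\ge\dots\ge t_N\ge0\}$ and let $B_1^N$ be the unit $\ell_1$ ball. For $k\le N$,

$$e_k(M_N)\lesssim\sqrt N/k,\qquad e_k(B_1^N)\lesssim\min\Big\{1,\sqrt{\ln(2N/k)/k}\Big\}$$

(van der Vaart & Wellner, 1996, Theorem 2.7.5; Schütt, 1984).

### 2.3. A localization procedure

After a translation, which costs one evaluation of $A$, we may assume that $0\in C$. Fix $\delta>0$. For a nonempty compact subset $L$ of a $d$-dimensional subspace $E$, set

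$$\rho_L(z)=(2\pi\delta^2)^{-d/2}\exp\Big(-\frac{\operatorname{dist}(z,L)^2}{2\delta^2}\Big),\qquad W(L)=\int_E\rho_L .$$

Let $c(L)$ be the barycenter of $\rho_L$. When $d=0$, put $W=1$ and $c=0$. The functional $W$ is monotone, subadditive under unions, and at least $1$.

If $L$ is convex, then $\rho_L$ is log-concave and $c(L)\in L$. Indeed, $\int\nabla\rho_L=0$ reads $\int(z-P_Lz)\rho_L(z)\,dz=0$.

For a unit vector $u\in\mathcal H_2$, put

$$\omega(u)=\max_{y\in K}|\langle u,y\rangle|=\max_{x\in C}|\langle A^*u,x\rangle|.$$

We call $u$ *wide* if $\omega(u)>\delta$. One evaluation of $A^*$ decides this.

The procedure maintains two objects. The first is a finite-dimensional subspace $E\subset\mathcal H_2$ on which $A^*$ is known, so that $\Pi_EA$ and $\Pi_EK$ are known. The second is a compact convex set $L\subset\Pi_EK$ containing $\Pi_Eq$. We write $c=c(L)$.

Initially $L=\Pi_EK$. In the black-box model we start from $E=\{0\}$. In the explicit model we start from a subspace such that $|y-\Pi_Ey|\le\delta$ on $K$. Two operations are allowed.

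**Cut$(v)$** requires $v\in E$, $|v|\le1$ and $\langle v,q-c\rangle\ge2\delta$. It replaces $L$ by $\{p\in L:\langle v,p-c\rangle\ge2\delta\}$.

**Enlarge$(u)$** requires a wide unit vector $u\perp E$, and runs as follows.

1. Put $E'=E+\mathbb Ru$. Replace $L$ by $\{p\in\Pi_{E'}K:\Pi_Ep\in L\}$, and then $E$ by $E'$.
2. If $u$ is not wide, stop. Otherwise choose $x\in C$ with $|\langle A^*u,x\rangle|=\omega(u)$ and evaluate $Ax$.
3. If $Ax\in E$, stop. Otherwise return to step 1, with $u$ the normalization of $Ax-\Pi_EAx$.

Both operations preserve $\Pi_Eq\in L$.

To *screen* a vector $r$ means the following. If $r\notin E$ and the normalization $u$ of $r-\Pi_Er$ is wide, call Enlarge$(u)$ and begin a new iteration. Otherwise continue.

### 2.4. The algorithms

**Algorithm 1** (for $S\in\mathcal E_Q$). Repeat the following steps.

1. Choose $x\in C$ with $\Pi_EAx=c$. If its residual is at most $8\delta$, return $x$.
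2. Let $v$ be given by (2.1) with $y=Ax$. Screen $v$, then call Cut$(\Pi_Ev)$.

**Algorithm 2** (for $S=P_Q$). Let $g=\frac12\operatorname{dist}(\cdot,Q)^2$. Start with $\bar x=0$ and $j=0$. Repeat the following steps until $j=n$, then return $\bar x$.

1. Put $\theta=2/(j+2)$, $y=(1-\theta)A\bar x+\theta c$ and $r=y-P_Qy$. Screen $r$.
2. Put $E'=E+\mathbb Rr$. Let $z$ be the point of $\Pi_{E'}K$ nearest to $c-r/\theta$. Choose $x\in C$ with $\Pi_{E'}Ax=z$, and evaluate $h=Ax-z$.
3. If $|h|>\delta$, call Enlarge$(h/|h|)$ and begin a new iteration.
4. Put $x^+=(1-\theta)\bar x+\theta x$. If
$$g(Ax^+)\le(1-\theta)g(A\bar x)+5\theta^2\delta^2,\tag{2.2}$$
replace $(\bar x,j)$ by $(x^+,j+1)$. Otherwise call Cut$(\Pi_Ed/|d|)$, where $d=z-c$.

The third algorithm is intended for the black-box model with $\alpha\le1$. It uses no localization set.

**Algorithm 3** (for $S\in\mathcal E_Q$). Start with $z=0$ and $E=\{0\}$. Whenever a vector is added to $E$, evaluate $A^*$ on it. Each *phase* starts with an empty list.

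1. Let $p$ be the point of $\Pi_EK$ nearest to $z$. If $|p-z|>\delta$, replace $z$ by $p$ and start a new phase.
2. Choose $x\in C$ with $\Pi_EAx=p$. Evaluate $h=Ax-p$, add $h$ to $E$, and append $(x,h)$ to the list. If $\sum|h|^{-2}<\delta^{-2}$, summed over the list, return to step 1.
3. Let $\hat x$ be the mean of the listed points with weights proportional to $|h|^{-2}$. If the last $h$ is zero, take the last point instead. If the residual of $\hat x$ is at most $6\delta$, return $\hat x$.
4. Let $v$ be given by (2.1) with $y=A\hat x$. Add $v$ to $E$, replace $z$ by $z+\delta v$, and start a new phase.

None of the algorithms uses $\|A\|$.

## 3. Convergence analysis

### 3.1. Preliminary estimates

**Lemma 3.1.** Assume $(H_\alpha)$.

(a) Every $k$-dimensional subspace $E$ satisfies $\operatorname{vol}_k(\Pi_EK)\le(9k^{-\alpha-1/2})^k$.

(b) If $y_0,\dots,y_k\in K$ and each $y_i$, $i\ge1$, is at distance at least $h$ from the affine hull of its predecessors, then $h\le9\sigma_k$.

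*Proof.* The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Covering $\Pi_EK$ by $2^k$ balls gives (a).

In (b), the simplex spanned by the points has volume at least $h^k/k!$. By (a), $h\le9k^{1/2-\alpha}$, which is the claim for $\alpha>1/2$. For $\alpha\le1/2$, put $j=\lfloor\log_2k\rfloor+1\ge\log_2(k+1)$. In a cover by $2^{j-1}\le k$ balls, two of the points share a ball. Hence $h\le2e_j(K)\le2\sigma_k$. ∎

**Lemma 3.2.** Each Cut multiplies $W(L)$ by at most $3/4$. Adding $u$ to $E$ in Enlarge multiplies it by at most $1+\omega(u)/\delta$.

*Proof.* Let $L'$ be the set after a Cut. Normalizing $v$, we have $\langle v,p-c\rangle\ge2\delta$ on $L'$ with $|v|=1$. Put $H=\{z:\langle v,z-c\rangle\ge0\}$. By (F1),

$$\int_H\rho_{L'}\le\int_H\rho_L\le(1-e^{-1})W(L).$$

For $z\notin H$ and $p\in L'$,

$$|z-p|^2-|z+2\delta v-p|^2=4\delta\langle v,p-z\rangle-4\delta^2\ge4\delta^2 .$$

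Thus $\rho_{L'}(z)\le e^{-2}\rho_{L'}(z+2\delta v)$ outside $H$, and the mass of $\rho_{L'}$ there is at most $e^{-2}W(L')$. Consequently

$$\frac{W(L')}{W(L)}\le\frac{1-e^{-1}}{1-e^{-2}}<\frac34.$$

After $u$ is added, the new set lies in $L\times[-\omega(u),\omega(u)]$. On this product, $W$ equals $W(L)\big(1+2\omega(u)/(\sqrt{2\pi}\,\delta)\big)$. ∎

**Lemma 3.3.** Assume $(H_\alpha)$, and take either

- the explicit model with $\alpha>1/2$ and $\delta=n^{-\alpha-1/2}$, or
- the black-box model with $\alpha\ge0$ and $\delta=9\sigma_n$.

Then any sequence of allowed operations has length $O(n)$ and uses $O(n)$ evaluations.

*Proof. Explicit model.* No unit vector orthogonal to $E$ is wide, so only Cuts occur. By Lemma 3.2 it suffices to prove $\ln W(\Pi_EK)\lesssim n$.

Cover $\Pi_EK$ by $2^n$ balls of radius $r=2n^{-\alpha}$. Let $M$ be its intersection with one ball, translated so that this ball is centered. By $(H_\alpha)$, $\ln\mathcal N(M,t)\le t^{-1/\alpha}$. In the notation of (F2), therefore, $\mathbb EZ\lesssim r^{1-1/(2\alpha)}\lesssim n\delta$. Expanding the square in $\rho_M$ gives

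$$W(M)=\mathbb E\exp\sup_{p\in M}\Big(\frac{\langle G,p\rangle}{\delta}-\frac{|p|^2}{2\delta^2}\Big)\le\exp\Big(\frac{\mathbb EZ}\delta+\frac{r^2}{2\delta^2}\Big)=e^{O(n)}.$$

Subadditivity completes this case.

*Black-box model.* Let $u_1,u_2,\dots$ be the vectors added to $E$. For each wide $u_i$, step 2 of Enlarge produces $y_i\in K$ with $|\langle u_i,y_i\rangle|=\omega(u_i)$. By step 3, $y_i$ is orthogonal to every $u_l$ with $l\ge i+2$.

Restrict to wide vectors whose indices have a given parity. Each corresponding $y_i$ is at distance at least $\omega(u_i)$ from the linear span of the earlier ones. This remains true in any subsequence. Lemma 3.1(b), with $y_0=0$, shows that the $k$-th largest of these numbers $\omega(u_i)$ is at most $9\sigma_k$.

So each parity class has fewer than $n$ wide vectors. Each call of Enlarge adds at least one wide vector and at most one other. Hence fewer than $4n$ vectors are added, each costing at most two evaluations.

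By Lemma 3.2, the total increase of $\ln W(L)$ is at most

$$2\sum_{k\le n}\ln\big(1+(n/k)^\alpha\big)+2n\ln2\le(4\ln2+2\alpha)n .$$

Since $\ln W(L)$ starts at zero and stays nonnegative, there are $O(n)$ Cuts. ∎

### 3.2. The main upper bounds

**Theorem 3.1.** Let $C$ be closed, bounded and convex, let (1.1) be solvable, and assume $(H_\alpha)$. Deterministic methods making $n$ evaluations attain the following residuals.

(i) In the explicit model with $\alpha>1/2$: $O(n^{-\alpha-1/2})$ for $S\in\mathcal E_Q$, and $O(n^{-\alpha-1})$ for $S\in\mathcal E_P$.

(ii) In the black-box model with $\alpha\ge0$: $O(\sqrt{\sigma_n\tau_n})$ for $S\in\mathcal E_Q$, and $O(\sigma_n/\sqrt n)$ for $S\in\mathcal E_P$.

*Proof.* It suffices to reach these residuals with $O(n)$ evaluations. Rescaling $n$ changes only the constants, and every point of $C$ has residual at most $4$. For Algorithms 1 and 2 we take $\delta$ as in Lemma 3.3.

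*Algorithm 1.* When $v$ passes the screening, $|\langle v-\Pi_Ev,q-Ax\rangle|\le2\delta$. By (2.1),

$$\langle\Pi_Ev,q-c\rangle=\langle\Pi_Ev,q-Ax\rangle\ge4\delta-2\delta .$$

So each Cut is allowed. Each iteration but the last performs an operation. The algorithm therefore stops after $O(n)$ evaluations, with residual at most $8\delta$. This proves the claims for $\mathcal E_Q$ in (i), and in (ii) when $\alpha\ge1$.

*Algorithm 2.* In step 3, $h\perp E'$ and $\langle h/|h|,Ax\rangle=|h|$, so the call of Enlarge is allowed.

In step 4 we have $Ax^+=y+\theta(d+h)$, with $r,d\in E'$ and $|h|\le\delta$. The function $g$ is convex with 1-Lipschitz gradient, $\nabla g(y)=r$, and $g(q)=0$. Hence

$$g(Ax^+)\le g(y)+\theta\langle r,d\rangle+\tfrac12\theta^2(|d|^2+\delta^2),$$

$$(1-\theta)g(A\bar x)\ge g\big((1-\theta)A\bar x+\theta q\big)\ge g(y)+\theta\langle r,q-c\rangle .$$

Since $\Pi_{E'}q\in\Pi_{E'}K$, the choice of $z$ gives $\langle r+\theta d,q-z\rangle\ge0$. Combining the three inequalities, we obtain

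$$g(Ax^+)-(1-\theta)g(A\bar x)\le\theta^2\big(\langle d,q-c\rangle-\tfrac12|d|^2+\tfrac12\delta^2\big).$$

If (2.2) fails, it follows that

$$\langle d,q-c\rangle>\tfrac12(|d|^2+9\delta^2)\ge3\delta|d|,$$

and in particular $d\ne0$. The screening of $r$ ensures $|\langle d-\Pi_Ed,q-c\rangle|\le\delta|d|$. The Cut is therefore allowed.

There are thus $O(n)$ iterations besides the $n$ that satisfy (2.2). Induction on (2.2), starting with $\theta=1$, gives $g(A\bar x)\le20\delta^2/(j+2)$ for $j\ge1$. The final residual is at most $7\delta/\sqrt n$. This proves both claims for $\mathcal E_P$.

*Algorithm 3.* Let $\alpha\le1$ and $\delta^2=\sigma_n/\sqrt n=\sigma_n\tau_n$. Then $\delta\le\sigma_n\le1$. Note that $z\in E$ at all times.

The listed vectors $h$ are mutually orthogonal. Their weighted mean in step 3 has squared norm $(\sum|h|^{-2})^{-1}\le\delta^2$. Each corresponding $p$ is within $\delta$ of $z$, so $|A\hat x-z|\le2\delta$. In step 4, (2.1) then gives $\langle v,q-z\rangle\ge\delta$, and the update lowers $|z-q|^2$ by at least $\delta^2$.

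The update in step 1 also lowers it by at least $\delta^2$, being a projection within $E$ onto a convex set containing $\Pi_Eq$. Initially $|z-q|^2\le4$, so there are at most $5\delta^{-2}$ phases.

The subspace $E$ contains all earlier images $Ax$. By Lemma 3.1(b), fewer than $n$ list entries in the whole run have $|h|>9\sigma_n$. Each phase has at most $81\sigma_n^2\delta^{-2}+1$ other entries. The total number of entries is at most

$$n+410\,\sigma_n^2\delta^{-4}=411n .$$

The number of phases is at most $5n$, and the returned residual is at most $6\delta$. ∎

## 4. Optimality of the rates

### 4.1. The explicit model

In this subsection we assume, for some $\alpha>1/2$ and $b>0$,

$$b\,k^{-\alpha}\le e_k(K)\le k^{-\alpha}\quad\text{for all }k\ge1.\tag{4.1}$$

Implied constants may also depend on $b$. Under (4.1), $\mathcal H_2$ is infinite-dimensional.

**Lemma 4.1.** For every $m$ there is an $m$-dimensional subspace $Y$ such that $\Pi_YK$ contains an $m$-dimensional cube of side $\gtrsim m^{-\alpha-1/2}$.

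*Proof. Step 1: reduction of the dimension.* Fix $\beta\in(1/2,\min\{\alpha,1\})$. We claim that, for all integers $n,M\ge1$, some subspace $F$ of dimension $Mn$ satisfies

$$\mathcal N(\Pi_{F^\perp}K,r')\le2^n\quad\text{with}\quad r'\lesssim M^{\beta-\alpha}n^{-\alpha}.\tag{4.2}$$

By compactness, for large $J$ there is a subspace $F_J$ of dimension $2^JMn$ within $(Mn)^{-\alpha}$ of every point of $K$. We halve the dimension repeatedly.

Given $F_j$ of dimension $d=2^jMn$, with $j\ge1$, let $D$ be the $d^{-\alpha}$-neighbourhood of $\Pi_{F_j}(K-K)$ in $F_j$. Then $\mathcal N(D,5d^{-\alpha})\le4^d$. The ellipsoid $\mathcal D$ of (F3) thus satisfies $\mathcal N(\mathcal D,5d^{-\alpha})\le(4e^{\kappa_\beta})^d$.

Let $F_{j-1}$ be spanned by the $d/2$ longest axes of $\mathcal D$, and let $G_j$ be its orthogonal complement in $F_j$. Comparing volumes in $F_{j-1}$ shows that the shortest of these axes has length $\lesssim d^{-\alpha}$. The same bound then holds for all the axes in $G_j$.

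Apply (F3) with $t=(4\kappa_\beta dj^2/n)^\beta$. It yields a cover of $\Pi_{G_j}K$ by at most $\exp(n/(4j^2))$ balls of radius

$$\lesssim(2^jMj^2)^\beta(2^jMn)^{-\alpha}.$$

Multiplying these cardinalities and adding these radii over $j$ proves (4.2), with $F=F_0$.

*Step 2: a volume bound.* Put $r=b(3n)^{-\alpha}/4$. Fix $M$, depending only on $\alpha$ and $b$, so that $r'\le r$.

We must have $\mathcal N(\Pi_FK,2r)>2^n$, since otherwise $e_{3n}(K)\le3r$, contrary to (4.1). So $\Pi_FK$ contains $2^n$ points at mutual distances exceeding $2r$. Identify $F$ with $\mathbb R^d$, where now $d=Mn$, and put $s=2r/\sqrt d\asymp n^{-\alpha-1/2}$. Cubes of side $s$ placed at these points are disjoint. Hence

$$V:=\Pi_FK+[0,s]^d\quad\text{satisfies}\quad\operatorname{vol}V\ge2^ns^d.\tag{4.3}$$

*Step 3: extraction of a cube.* Write $X\ominus X'=\{z:z+X'\subset X\}$. For a compact convex set $X$, a coordinate vector $f$ and $a>0$, Fubini's theorem gives

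$$\operatorname{vol}X\le\operatorname{vol}(X\ominus[0,a]f)+a\operatorname{vol}(\Pi_{f^\perp}X).$$

Apply this to $V$, and then to each resulting term, for each coordinate in turn. Since $\Pi(X\ominus X')\subset\Pi X\ominus\Pi X'$, we get

$$\operatorname{vol}V\le\sum_{I\subset\{1,\dots,d\}}a^{d-|I|}\operatorname{vol}_{|I|}\big(\Pi_IV\ominus[0,a]^I\big).\tag{4.4}$$

Here $\Pi_I$ is the coordinate projector, and the zero-dimensional volume equals $1$.

Take $a=s+s/(4M)$, so that $(a/s)^d\le e^{n/4}$. By the cancellation law for compact convex sets,

$$\Pi_IV\ominus[0,a]^I=\Pi_IK\ominus[0,s/(4M)]^I.$$

Suppose that this set is empty whenever $|I|>\gamma n$. Then (4.3), (4.4) and Lemma 3.1(a) give

$$2^ne^{-n/4}\le1+\sum_{1\le j\le\gamma n}\binom dj\Big(\frac{9j^{-\alpha-1/2}}s\Big)^j\le1+\sum_{1\le j\le\gamma n}\big(\kappa\,(n/j)^{\alpha+3/2}\big)^j,$$

with $\kappa=\kappa(\alpha,b)$. For small $\gamma=\gamma(\alpha,b)$, each term of the last sum is at most $e^{n/4}$. The inequality then fails for all large $n$.

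So some $\Pi_IK$ with $|I|>\gamma n$ contains a cube of side $s/(4M)$. Choose $n\asymp m$ large enough, with $\gamma n\ge m$, and keep $m$ of these coordinates. ∎

**Theorem 4.1.** Let $(A,C)$ be any pair satisfying (4.1). For every deterministic method making $n\ge1$ evaluations in the explicit model, there is a solvable problem with $S\in\mathcal E_{FN}$ on which its residual is $\gtrsim n^{-\alpha-1/2}$. There is also one with $S\in\mathcal E_P$ on which its residual is $\gtrsim n^{-\alpha-1}$.

*Proof.* Put $N=n+1$. By Lemma 4.1, after a translation of $\mathcal H_2$, we have $\Pi_YK\supset[-2\delta,2\delta]^{3N}$ with $\dim Y=3N$ and $\delta\gtrsim n^{-\alpha-1/2}$. Put $\eta=\delta/(8N)$. Choose a finite-dimensional subspace $F\supset Y$ within $\eta$ of every point of $K$.

Let $\xi_1,\dots,\xi_n$ be the queries, and let $\xi_N\in K$ be the image of the output. On receiving $\xi_j$, choose unit vectors $u_j\in Y$ and $w_j\in F^\perp$, orthogonal to $\xi_1,\dots,\xi_j$ and to all earlier $u_i,w_i$.

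We also require $u_j$ to vanish on each coordinate where $u_1+\dots+u_{j-1}$ has modulus at least $1$. That sum has squared norm $j-1$, so there are at most $j-1$ such coordinates. Altogether at most $3j-2$ linear conditions are imposed on $u_j$, and the choice is possible.

Every coordinate of $u_1+\dots+u_N$ has modulus at most $2$. Hence some $q\in K$ satisfies $\langle u_j,q\rangle=\delta$ for all $j$. Moreover $|\langle w_j,y\rangle|\le\eta$ for all $y\in K$.

*Firmly nonexpansive case.* For $\xi\in\mathcal H_2$, write $y_j=\langle u_j,\xi\rangle$ and $t=\langle w_1,\xi\rangle$. Let $U$ act on these coordinates by

$$(y_1,\dots,y_N,t)\mapsto\big(\delta,y_1,\dots,y_{N-1},\max\{t,\delta/2-y_N\}\big),$$

and as the identity on their orthogonal complement. Then $U$ is nonexpansive and fixes $q$. Put $S=(I+U)/2$.

The value $S\xi_j$ involves only $u_1,\dots,u_j$ and $w_1$, so it can be supplied at step $j$. At $\xi_N$ we have $y_N=0$ and $t\le\delta/4$. The residual is at least $\delta/8$.

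*Projection case.* Put $\nu_1=u_1+w_1$ and $\nu_j=u_j+w_j-u_{j-1}+w_{j-1}$ for $2\le j\le N$. These vectors are mutually orthogonal. The set

$$Q=\{\xi:\langle\nu_1,\xi\rangle\ge\delta-2\eta,\ \ \langle\nu_j,\xi\rangle\ge-2\eta\text{ for }2\le j\le N\}$$

contains $q$. By orthogonality, $P_Q$ corrects each violated inequality separately. Since $\xi_j\perp\nu_i$ for $i>j$, the value $P_Q\xi_j$ can be supplied at step $j$.

Let $\nu=\sum_j\nu_j=u_N+w_N+2\sum_{j<N}w_j$. We have $|\nu|\le2\sqrt N$ and $\langle\nu,\xi_N\rangle\le2N\eta$, while $\langle\nu,\cdot\rangle\ge\delta-2N\eta$ on $Q$. Thus $\operatorname{dist}(\xi_N,Q)\ge\delta/(4\sqrt N)$. ∎

**Remark 4.1.** Under (4.1), the classes $\mathcal E_{FN},\mathcal E_N,\mathcal E_{FQ},\mathcal E_Q$ therefore share one optimal order in the explicit model.

There is also a consequence for minimization. The analysis of Algorithm 2 used only that $g$ is convex, has a 1-Lipschitz gradient, and vanishes at $q$. Conversely, the first-order oracle of $\frac12\operatorname{dist}(\cdot,Q)^2$ is equivalent to $P_Q$. Hence, on *any* compact convex set satisfying (4.1), the optimal deterministic error for 1-smooth convex minimization with known optimal value has order $n^{-2\alpha-2}$.

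### 4.2. The black-box model

**Theorem 4.2.** Let $\mathcal H_1=\mathcal H_2=\ell_2$, $C=\{x\ge0:\sum_ix_i\le1\}$, $\alpha\ge0$ and $n\ge2$. For every deterministic method making $n$ evaluations in the black-box model, there is a solvable problem satisfying $(H_\alpha)$, with $S\in\mathcal E_Q$, on which its residual is $\gtrsim\sqrt{\sigma_n\tau_n}$. There is also one with $S\in\mathcal E_P$ on which its residual is $\gtrsim\sigma_n/\sqrt n$.

*Proof.* By scaling, it suffices to construct problems with $e_k(K)\lesssim k^{-\alpha}$. Put

$$N=3(n+1),\quad\sigma=\sigma_N,\quad\tau=\tau_N,\quad\varepsilon=\min\Big\{N^{-\alpha},\frac{\tau}{24\sqrt N}\Big\},\quad\eta=\frac{\varepsilon}{\sqrt{2N}}.$$

In the quasi-nonexpansive case take $\lambda_j=\tau$ for all $j$. In the projection case take $\lambda_1=1$ and $\lambda_j=0$ for $j>1$.

*Step 1: construction of $A$.* The construction runs over times $1,\dots,N$. The method's queries occur at times $n+2,\dots,2n+1$. Its output is treated as a query to $A$ at time $2n+2$. Let $X_j$ be the span of the queries to $A$ up to and including time $j$, with $X_0=\{0\}$.

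Set $s_N=1$ and $s_{j-1}=s_j+\lceil Ns_j^2/\eta^2\rceil$. Fix an index set $I_0$ of size $s_0$. At time $j$, choose $I_j\subset I_{j-1}$ of size $s_j$ such that

$$|\Pi_{X_j}\mathbf 1_I|\le\eta\quad\text{for every }I\subset I_j.\tag{4.5}$$

This is possible because $\sum_i|\Pi_{X_j}\mathbf 1_{\{i\}}|^2=\dim X_j\le N$. Thus at most $Ns_j^2/\eta^2$ indices have $|\Pi_{X_j}\mathbf 1_{\{i\}}|>\eta/s_j$.

Next choose orthonormal $u_j,w_j\in\mathcal H_2$, orthogonal to all earlier $u_i,w_i$ and to all queries to $A^*$ and $S$ up to time $j$. Define

$$a_j=\Pi_{X_{j-1}^\perp}\mathbf 1_{I_{j-1}},\qquad b_j=\Pi_{X_{j-1}^\perp}\mathbf 1_{I_{j-1}\setminus I_j},$$

$$Ax=\sum_{j=1}^N\big(\lambda_j\langle a_j,x\rangle u_j+\sigma\langle b_j,x\rangle w_j\big).$$

Terms with index above $j$ do not contribute to a query to $A$ or $A^*$ made at time $j$. All such queries can therefore be answered when they are made.

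For $x\in C$, put $t_j=\langle\mathbf 1_{I_{j-1}},x\rangle$. Then $1\ge t_1\ge\dots\ge t_{N+1}\ge0$. By (4.5) and $|x|\le1$,

$$|Ax-A_0x|\le\varepsilon,\qquad A_0x:=\sum_{j=1}^N\big(\lambda_jt_ju_j+\sigma(t_j-t_{j+1})w_j\big).\tag{4.6}$$

For the output, (4.5) also gives

$$t_j\le\eta\le1/3\quad\text{for }j>2n+2.\tag{4.7}$$

Put $q=A\mathbf 1_{I_N}\in K$ and $q_j=\sum_{i\le j}\lambda_iu_i$. By (4.6), $|q-q_N|\le\varepsilon$.

*Step 2: the entropy condition.* The $w$-component of $A_0(C)$ lies in $\sigma B_1^N$. The $u$-component lies in $\tau M_N$ or in a unit segment. By (F4) and the definitions of $\sigma$ and $\tau$, each of these sets has $e_k\lesssim k^{-\alpha}$ for $k\le N$. Since $\varepsilon\le N^{-\alpha}$, the same holds for $K$.

For $k>N$, note that $K$ lies in a $2N$-dimensional space. Subdividing the balls of the cover for $k=N$ gives $e_k(K)\lesssim N^{-\alpha}2^{-k/(2N)}\lesssim k^{-\alpha}$.

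*Step 3: the projection case.* Let $Q$ be the closed ball with center $u_1$ and radius $\varepsilon$. It contains $q$, and it is fixed before the first query.

If the output $x$ has $t_1\le2/3$, then $|A_0x-u_1|\ge1/3$. Otherwise $t_1-t_{N+1}\ge1/3$ by (4.7), and the Cauchy–Schwarz inequality gives $|A_0x-u_1|\ge\sigma/(3\sqrt N)$. In both cases the residual is at least

$$\frac{\sigma}{3\sqrt N}-2\varepsilon\ge\frac{\sigma}{4\sqrt N}.$$

*Step 4: the quasi-nonexpansive case.* Set $Sy=q_j$ if $y$ is first submitted to $S$ at time $j$. Set $Sy=q$ at all other points.

A point first submitted at time $j$ is orthogonal to $u_j,\dots,u_N$. Hence

$$|y-q_N|-|q_j-q_N|\ge\tau\big(\sqrt{N-j+1}-\sqrt{N-j}\big)\ge\frac{\tau}{2\sqrt N}>2\varepsilon .$$

It follows that $|Sy-q|<|y-q|$. So $\operatorname{Fix}(S)=\{q\}$ and $S\in\mathcal E_Q$.

Let $x$ be the output, and put $k=\lceil\sigma/\tau\rceil$. Then $k\le2\sigma/\tau$ and $k\le n+1$.

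Suppose first that $Ax$ was never submitted to $S$. Then $SAx=q$, and (4.7) gives

$$|A_0x-q_N|^2\ge\tfrac49\tau^2(n+1)\ge\tfrac49\sigma\tau .$$

Suppose now that $Ax$ was first submitted at time $j$. Then $SAx=q_j$ and $k\le j\le N-k$. We have

$$|A_0x-q_j|^2=\tau^2\sum_{i\le j}(1-t_i)^2+\tau^2\sum_{j<i\le N}t_i^2+\sigma^2\sum_{i\le N}(t_i-t_{i+1})^2 .$$

If $t_{j-k+1}\le2/3$ or $t_{j+k}\ge1/3$, one of the first two terms is at least $\tau^2k/9\ge\sigma\tau/9$. Otherwise $(t_i)$ drops by $1/3$ within $2k$ steps, and the third term is at least $\sigma^2/(18k)\ge\sigma\tau/36$.

In every case the residual is at least $\sqrt{\sigma\tau}/6-2\varepsilon\ge\sqrt{\sigma\tau}/12$. ∎

**Remark 4.2.** For $\alpha=0$, only the radius of $A(C)$ is restricted. In the explicit model, the iteration $y_{j+1}=P_K((y_j+Sy_j)/2)$ has best residual $O(n^{-1/2})$, by (2.1). In the black-box model the optimal order is $n^{-1/4}$. So no deterministic black-box method can replace $\|A\|R$ by $\operatorname{diam}A(C)$ in the classical bound $O(\|A\|R/\sqrt n)$ for $\mathcal E_Q$.

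The norms of the operators in Theorem 4.2 grow very fast with $n$. The theorem limits guarantees that are uniform in the spectral radius. It does not exclude better black-box rates for particular sets $C$ or for operators of moderate norm.

## 5. Application to Volterra operators

Let $\mathcal H_1=\mathcal H_2=L^2(0,1)$, and let $C$ be the set of nondecreasing functions with values in $[0,1]$. Let $A$ be $r$-fold integration from $0$, with $A=I$ for $r=0$. Classical entropy estimates give $e_k(A(C))\asymp k^{-r-1}$ (Birman & Solomjak, 1967).

By Theorems 3.1 and 4.1, the optimal residuals in the explicit model have order

$$n^{-r-3/2}\ \text{ for }\mathcal E_Q,\qquad n^{-r-2}\ \text{ for }\mathcal E_P.$$

The black-box algorithms attain $O(n^{-r-1/2})$ and $O(n^{-r-1})$, respectively. For $r=0$ the spectrum of $A^*A$ is $\{1\}$, so the improvement from the classical orders $n^{-1/2},n^{-1}$ to $n^{-3/2},n^{-2}$ comes entirely from the constraint.

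In the inverse heat conduction problem, $A$ is the Volterra convolution with a multiple of $t^{-3/2}e^{-1/(4t)}$. This kernel is smooth and all its derivatives vanish at $0$, so $A$ maps $L^2(0,1)$ boundedly into every Sobolev space. Thus $(H_\alpha)$ holds for every $\alpha$ after scaling. For any closed bounded convex $C$ and any solvable problem with $S\in\mathcal E_Q$, Theorem 3.1 then gives residuals that decay faster than any prescribed power of $n$, in both models.

These are bounds on evaluations, and we make no claim about the cost of computing barycenters or of optimizing over $C$. Randomized methods, and the explicit model with $0<\alpha\le1/2$, are not settled here.
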